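# The Price of Properness in Robust Learning of Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of a single-index model $\sigma(w\cdot x)$ with a known link, Gaussian inputs and squared loss. We ask how much a learner loses by having to output a member of the class. For every link with a finite fourth moment and every integer $D\ge 2$, we give formulas in the Hermite coefficients of $\sigma$ for the best approximation ratios of proper and of improper correlational learners with about $d^{D/2}$ samples. One polynomial-time algorithm comes arbitrarily close to both ratios, and beating either requires correlational statistical query (CSQ) complexity $d^{(D+1)/2-o(1)}$. The proper ratio is strictly larger unless both equal $1$ or both are infinite. For the ReLU a gap holds against all statistical query algorithms: ratio $1+\mu$ costs $d^{O(\mu^{-2/3})}$ improperly and $d^{\Omega(1/\mu)}$ properly. The formulas also give a zero–one law. Every link has either a proper approximation scheme or no efficient constant-factor CSQ learner.

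## 1 Introduction

A single-index model (SIM) is a function $\sigma_w(x)=\sigma(w\cdot x)$ with $w\in\mathbb S^{d-1}$. In this paper a *link* is a non-constant function $\sigma$ with $\mathbb E_{z\sim\mathcal N(0,1)}[\sigma(z)^4]<\infty$. We write $\sigma=\sum_{k\ge0}c_k\mathrm{he}_k$ in the orthonormal Hermite basis. The least $k\ge1$ with $c_k\neq0$ is the *information exponent* $k^*$. With Gaussian inputs and clean labels, it determines the sample complexity of correlational methods [BGJ21, DNGL23]. We consider arbitrary labels.

**Problem 1.1 (Robust Learning with Ratio $C$).** Let $x\sim\mathcal N(0,I_d)$, and let $y$ be an arbitrary label with $\mathbb E[y^2]<\infty$. Put $L(h)=\mathbb E[(y-h(x))^2]$ and $\mathrm{OPT}=\min_{\|w\|=1}L(\sigma_w)$. A learner has *ratio* $C$ if, given $\epsilon>0$ and i.i.d. samples, it outputs with probability at least $9/10$ a hypothesis $h$ with
$$L(h)\le C\cdot\mathrm{OPT}+\epsilon .$$
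The learner is *proper* if $h=\sigma_w$ for a unit vector $w$.

Wang, Zarifis, Diakonikolas and Diakonikolas [WZDD24] gave a proper learner with ratio $O(\Gamma)$ that uses $\tilde O(d^{\lceil k^*/2\rceil}+d/\epsilon)$ samples. They assume that $\|\sigma\|=1$, that $|c_{k^*}|=\Omega(1)$, and that the *energy* $\sum_k kc_k^2$ is at most $\Gamma$. Most constant-factor learners in this area are proper, and for halfspaces properness is known to be essentially free [DKKTZ21, TV26]. This suggests the following question.

> *For a given link and sample budget, what is the best ratio of an efficient proper learner, and can an improper learner do better?*

We answer it exactly for correlational learners, the class in which [WZDD24] works.

**Definition 1.2 (The Two Ratios).** For $p\in[0,1]$ and an integer $D\ge1$, let
$$W_j(p)=\sum_k c_k^2\Pr[\mathrm{Bin}(k,p)=j],\qquad V(p)=\sum_{j\ge1}W_j(p),\qquad H_D(p)=\sum_{j>D}W_j(p).$$
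The *improper ratio* is
$$\rho_D=\frac1{1-\theta_D},\qquad\text{where}\quad\theta_D=\sup_{0<p\le1}\frac{H_D(p)}{V(p)} .$$
Call $a\in[0,1]$ *feasible at $p$* if some probability measure $\pi$ on $[-1,1]$ satisfies
$$\sum_{k\ge0}c_k^2\Big((1-p)^{k/2}-a\int t^k\,d\pi(t)\Big)^2+H_D(p)\le(1-a)^2\sum_{k\ge0}c_k^2. \tag{1}$$
The *proper ratio* is $\rho_D^{\rm pr}=1/\sup\{a: a\text{ is feasible at every }p\}$. We use the conventions $0^0=1$ and $1/0=\infty$.

An SQ algorithm receives $\mathbb E[q(x,y)]$, for functions $|q|\le1$ of its choice, up to an adversarial error $\tau$ called the tolerance. A CSQ algorithm receives $\mathbb E[yq(x)]$ for functions with $\mathbb E[q^2]\le1$. We call such an algorithm *$D$-limited* if it makes $2^{d^{o(1)}}$ queries and $\tau\ge d^{-(D+1)/4+\beta}$ for some constant $\beta>0$. Under the usual reading of $\tau^{-2}$ as a sample size, this means polynomially fewer than $d^{(D+1)/2}$ samples.

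We also use a stronger form of the guarantee. Let $g(x)=\mathbb E[y\mid x]$, $\mathcal E(h)=\mathbb E[(h-g)^2]$ and $\mathcal E^*=\min_{\|w\|=1}\mathcal E(\sigma_w)$. A learner has *strong ratio* $C$ if it achieves the oracle inequality $\mathcal E(h)\le C\mathcal E^*+\epsilon$. Since $L-\mathcal E$ is a nonnegative constant, this implies ratio $C$.

**Theorem 1.3 (Main Result).** Fix a link $\sigma$ and an integer $D\ge2$.

(a) Suppose $\rho_D<\infty$, and fix $\mu\in(0,1)$. For all sufficiently large $d$ there are a proper learner with ratio $(1+\mu)\rho_D^{\rm pr}$ and an improper learner with ratio $(1+\mu)\rho_D$. Both use $\tilde O(d^{D/2})\,\mathrm{poly}(1/\epsilon)$ samples and $d^{O(D)}\mathrm{poly}(1/\epsilon)$ time. If $|y|\le B$, they use the labels only through correlations and attain these ratios in the strong sense, with $\mathrm{poly}(B/\epsilon)$ in place of $\mathrm{poly}(1/\epsilon)$.

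(b) Let $1\le C<\rho_D^{\rm pr}$. There are $B,\epsilon>0$, independent of $d$, such that for labels in $[-B,B]$:

- no $D$-limited proper CSQ learner has ratio $C$;
- no $D$-limited proper SQ learner has strong ratio $C$.

If $C<\rho_D$, the same holds for improper learners.

So for sample budgets strictly between $d^{D/2}$ and $d^{(D+1)/2}$, the optimal correlational ratios are $\rho_D^{\rm pr}$ and $\rho_D$. The next theorem compares them.

**Theorem 1.4 (The Price of Properness).** For every link and every $D\ge 1$,
$$\big(1+\theta_D^2/4\big)\rho_D\;\le\;\rho_D^{\rm pr}\;\le\;\big(1+\sqrt{\theta_D}\big)\rho_D .$$
If $\sum_{k>m}c_k^2=\Theta(m^{-b})$ for some $b>1$, then as $D\to\infty$,
$$\rho_D=1+\Theta(D^{-b})\qquad\text{and}\qquad\rho_D^{\rm pr}=1+\Theta(D^{-b/2}).$$

For such links, properness squares the exponent of $d$ needed for ratio $1+\mu$. The gap is already visible with $\tilde O(d)$ samples, that is, at $D=2$:

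| Link | Improper ratio | Proper ratio |
|---|---|---|
| $z^3$ | $5/3$ | $(5+\sqrt{10})/3\approx2.72$ |
| $\max(z,0)$ | below $1.07$ | between $1.22$ and $1.33$ |

For the ReLU we also obtain a separation against all SQ algorithms, under the ordinary guarantee of Problem 1.1.

**Theorem 1.5 (SQ Separation for the ReLU).** Let $\sigma(z)=\max(z,0)$, and fix a small $\mu>0$. An improper SQ learner attains ratio $1+\mu$ with time and inverse tolerance $d^{O(\mu^{-2/3})}\mathrm{poly}(1/\epsilon)$. For some $D=\Omega(1/\mu)$, no $D$-limited proper SQ learner does so, even for $\epsilon=\mu$ and $y\in\{0,1\}$. Both statements also hold for the class $\{\max(w\cdot x,0):\|w\|\le1\}$.

Finally, the formulas identify the links that have a constant ratio at all.

**Theorem 1.6 (Zero–One Law).** For every link, the following are equivalent:

1. $\rho_D<\infty$ for some $D$.
2. $\rho^{\rm pr}_{k^*}<\infty$.
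3. $\rho_D^{\rm pr}\le1+D^{-\Omega(1)}$ for all large $D$.
4. $m\sum_{k>m}c_k^2=O\big(\sum_{k\le m}kc_k^2\big)$ as $m\to\infty$.

Appendix C of [WZDD24] suggests that some bound on the energy may be necessary. Condition 4 is the exact requirement for CSQ learners. It holds for all links of finite energy, and also for some of infinite energy, such as the sign function. In our Appendix A we show that the optimal dependence of the ratio on the energy is $\Theta(\Gamma/\log\Gamma)$. We also construct a nearly Lipschitz link with no efficient constant-factor SQ learner.

Earlier work gave constant factors or approximation schemes for particular families of links. We know of no earlier exact proper ratio, and of no separation between proper and improper learners for this problem. Appendix B gives the comparison and credits the ideas we use.

The results have three limitations.

- Under the ordinary guarantee, SQ learners that transform the labels may beat the ratios of Definition 1.2; see [GV25].
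- Our dependence on $\epsilon$ is worse than that of [WZDD24].
- The polynomials in Theorem 1.3(a) depend on $\sigma,D,\mu$. In particular, the running time hides a factor $2^{\mathrm{poly}(1/\mu)}$.

### 1.1 Preliminaries

Norms and inner products of functions are those of Gaussian $L^2$. For matrices, $\|\cdot\|$ is the operator norm. We use three standard facts.

- For unit $v,v'$, we have $\mathbb E[\mathrm{he}_j(v\cdot x)\,\mathrm{he}_k(v'\cdot x)]=\mathbf 1\{j=k\}(v\cdot v')^j$.
- The normalized Hermite tensor satisfies $\langle \mathrm{He}_j(x),v^{\otimes j}\rangle=\mathrm{he}_j(v\cdot x)$ for unit $v$. Also $\mathbb E\langle \mathrm{He}_j(x),A\rangle^2\le\|A\|_F^2$, with equality for symmetric $A$.
- (Hypercontractivity.) A polynomial $q$ of degree $j$ satisfies $\|q\|_{L^r}\le(r-1)^{j/2}\|q\|$ for $r\ge2$.

For a unit vector $u$ and $t\in[-1,1]$, define
$$\sigma_{tu}(x)=\sum_kc_kt^k\,\mathrm{he}_k(u\cdot x)=\mathbb E_{z}\big[\sigma\big(t\,u\cdot x+\sqrt{1-t^2}\,z\big)\big].$$
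This is the tensor form of the model used in [WZDD24], evaluated inside the unit ball. Our improper learner outputs such a function. We assume that the learner can evaluate these functions and their norms.

**Decomposition along a direction.** Let $f=\sigma_w$, and let $u$ be a unit vector. None of our constructions depends on the sign of $u$, so assume $w\cdot u\ge0$. Write $w=\sqrt{1-p}\,u+\sqrt p\,v$ with $v\perp u$ a unit vector, and put $s=u\cdot x$ and $z=v\cdot x$. The Hermite addition formula states that
$$\mathrm{he}_k(\sqrt{1-p}\,s+\sqrt p\,z)=\sum_j\Pr[\mathrm{Bin}(k,p)=j]^{1/2}\,\mathrm{he}_{k-j}(s)\,\mathrm{he}_j(z).$$
Hence the part of $f$ of Hermite degree $j$ in $z$ has squared norm $W_j(p)$. Grouping the degrees $j=0$, $1\le j\le D$ and $j>D$ gives an orthogonal decomposition
$$f=f_0+f_{\rm lo}+f_{\rm hi},\qquad f_0=\sigma_{\sqrt{1-p}\,u},\qquad\|f-f_0\|^2=V(p),\qquad\|f_{\rm hi}\|^2=H_D(p).$$
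The function $V(p)=\sum_kc_k^2(1-(1-p)^k)$ is increasing and concave, with $V(0)=0$.

### 1.2 Technical Overview

**What the learner can see.** Suppose the learner holds a direction $u$, and let $f$ be the best SIM. With about $d^{D/2}$ samples it can exploit any correlation between the labels and $f_{\rm lo}$ to improve $u$. It cannot exploit $f_{\rm hi}$. Our algorithm improves $u$ until the first correlation is negligible, and our hard instances make it zero from the start.

**What it can output.** At that point the learner knows $u$ but not $v$. An improper learner can output $f_0$. A proper learner must choose a latitude $t$ and complete $tu$ to a unit vector in an uninformative direction. So it plays a game against the labels, and its mixed strategies are the measures $\pi$ in (1). Section 2 solves this game by projecting onto a convex set. The projection gives the learner's strategy, and the residual gives the hard labels.

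## 2 Structure of the Two Ratios

Fix $f$ and $u$ as in Section 1.1, and write $V=V(p)$. For $g\in L^2$ and $t\in[-1,1]$, define
$$\xi=\langle g,f_{\rm lo}\rangle,\qquad F=\|g-f_0\|^2,\qquad P_t(g)=\|g\|^2+\|\sigma\|^2-2\langle g,\sigma_{tu}\rangle,\qquad P(g)=\min_tP_t(g).$$
We will see that $P_t(g)$ is essentially the error of a random proper hypothesis at latitude $t$.

**Lemma 2.1 (Improper Game).** For every $g$,
$$\|g-f\|^2+2\xi\ \ge\ \max\Big\{\frac F{\rho_D},\ \frac{F+V}{2\rho_D}\Big\}.$$
If $\theta=H_D(p)/V>0$, then $g^\circ=f_0+f_{\rm hi}/\theta$ satisfies $\|g^\circ-f_0\|^2=V/\theta$ and $\|g^\circ-f\|^2=(1-\theta)V/\theta$.

*Proof.* Expanding the square gives
$$\|g-f\|^2+2\xi=F+V-2\langle g-f_0,f_{\rm hi}\rangle\ge F+V-2\sqrt{\theta_DFV}.$$
The right side is at least $(1-\theta_D)F$. It is also at least $(1-\sqrt{\theta_D})(F+V)$, and $1-\sqrt{\theta_D}\ge1/(2\rho_D)$. For $g^\circ$ we have $\|f_{\rm hi}/\theta\|^2=V/\theta$ and $\|g^\circ-f\|^2=(1-\theta)V+(1/\theta-1)^2\theta V=(1-\theta)V/\theta$. ∎

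**Lemma 2.2 (Proper Game).** Let $a\in(0,1]$.

(i) If $a$ is feasible at $p$, then $aP(g)\le\|g-f\|^2+2\xi$ for every $g$.

(ii) Otherwise, some $g$ of the form $g_0(s)+\lambda f_{\rm hi}$ satisfies $aP(g)>\|g-f\|^2$.

*Proof.* Let $\mathcal K$ be the set of averages $\psi=\int\sigma_{tu}\,d\pi(t)$. It is convex, and it is compact because $t\mapsto\sigma_{tu}$ is continuous in $L^2$. Put $r_\psi=f_0+f_{\rm hi}-a\psi$. Then (1) says that $\|r_\psi\|\le(1-a)\|\sigma\|$. For every $g$,
$$a\int P_t(g)\,d\pi-\|g-f\|^2-2\xi=2\langle g,r_\psi\rangle-(1-a)\big(\|g\|^2+\|\sigma\|^2\big). \tag{2}$$
If (1) holds, the right side is at most $0$ by Cauchy–Schwarz. This proves (i).

For (ii), let $\psi$ minimize $\|r_\psi\|$ over $\mathcal K$, so that $\|r_\psi\|>(1-a)\|\sigma\|$. Take $g=\|\sigma\|\,r_\psi/\|r_\psi\|$. It has the required form, and $\xi=0$. First-order optimality gives $\langle g,\sigma_{tu}\rangle\le\langle g,\psi\rangle$ for all $t$, so $P(g)=\int P_t(g)\,d\pi$. The right side of (2) equals $2\|\sigma\|\big(\|r_\psi\|-(1-a)\|\sigma\|\big)$, which is positive. ∎

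**Proof of Theorem 1.4.** When $\pi$ is the point mass at $\sqrt{1-p}$, inequality (1) reads $H_D(p)\le(1-a)^2V(p)$. So $a=1-\sqrt{\theta_D}$ is feasible at every $p$, which gives the upper bound.

For the lower bound, let $a>0$ be feasible at $p$, and apply Lemma 2.2(i) to $g^\circ$. The quantity $\langle g^\circ,\sigma_{tu}\rangle=\sum_kc_k^2(1-p)^{k/2}t^k$ is largest at $t=1$, so
$$P(g^\circ)=V/\theta+\sum_kc_k^2\big(1-(1-p)^{k/2}\big)^2 .$$
For $N\sim\mathrm{Bin}(k,p)$ we have $\Pr[N\ge2]\le\Pr[N\ge1]^2\le4(1-(1-p)^{k/2})^2$. The sum is therefore at least $H_D(p)/4=\theta V/4$. It follows that $a\le(1-\theta)/(1+\theta^2/4)$. Now let $\theta$ approach $\theta_D$. If $\theta_D=0$, the bound is trivial.

At $p=1$, the left side of (1) is at least $c_0^2(1-a)^2+H_D(1)$. Thus
$$\rho_D^{\rm pr}\ge\Big(1-\sqrt{H_D(1)/V(1)}\Big)^{-1},\qquad\text{where } H_D(1)=\sum_{k>D}c_k^2. \tag{3}$$
Markov's inequality and $V(p)\ge pV(1)$ give
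$$\frac{H_D(1)}{V(1)}\le\theta_D\le\frac{\sum_{k>D}kc_k^2}{(D+1)V(1)}. \tag{4}$$
Under the tail assumption, both ends of (4) are $\Theta(D^{-b})$, by summation by parts. The claim on $\rho_D^{\rm pr}$ follows from (3) and the upper bound. ∎

**The two examples.** For $\sigma(z)=z^3$ we have $c_1^2=9$ and $c_3^2=6$. Both ends of (4) equal $2/5$, and (3) meets the upper bound of Theorem 1.4.

For the ReLU, $\zeta(r)=\sum_kc_k^2r^k$ is the arc-cosine kernel, with $\zeta'(r)=(\pi-\arccos r)/(2\pi)\ge1/4$ on $[0,1]$. Expanding $\zeta''(r)=(2\pi\sqrt{1-r^2})^{-1}$ shows that $\sum_{k>m}c_k^2=\Theta(m^{-3/2})$. Since $W_j(p)=p^j\zeta^{(j)}(1-p)/j!$, Taylor's formula gives
$$H_2(p)=\int_{1-p}^1\frac{(1-r)^2}2\zeta'''(r)\,dr=\int_{1-p}^1\frac{r(1-r)^{1/2}}{4\pi(1+r)^{3/2}}\,dr\le\frac p{4\pi\sqrt{27}}.$$
As $V(p)\ge p/4$, we get $\theta_2\le1/(\pi\sqrt{27})$. Together with $H_2(1)/V(1)=(\pi-3)/(2\pi-2)$, this gives the numbers in the table.

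The next lemma shows that a finite ratio forces $V$ to decay polynomially at every scale.

**Lemma 2.3 (Decay).** Suppose $\rho_D<\infty$, and let $\alpha=1/(2\rho_D\ln(2D))$. Then $V(\lambda p)\le2\lambda^\alpha V(p)$ for all $\lambda,p\in(0,1]$.

*Proof.* Since $\mathbb E[(1-\lambda)^{\mathrm{Bin}(k,p)}]=(1-\lambda p)^k$,
$$V(\lambda p)=\sum_{j\ge1}W_j(p)\big(1-(1-\lambda)^j\big). \tag{5}$$
For $\lambda=1/(2D)$, the factors with $j\le D$ are at most $1/2$. So $V(p/(2D))\le(1-1/(2\rho_D))V(p)$. For general $\lambda$, iterate this $\lfloor\ln(1/\lambda)/\ln(2D)\rfloor$ times and use monotonicity. ∎

**Proof of Theorem 1.6.** Theorem 1.4 gives $\rho_D\le\rho_D^{\rm pr}\le2\rho_D$, so each of 2 and 3 implies 1. Let $S_m=\sum_{k\le m}kc_k^2$, and note that $V(p)\le pS_m+H_m(1)$.

Assume 1. Taking $\lambda=1/m$ in (5) gives $H_m(p)\le2V(p/m)\le4m^{-\alpha}V(p)$. Hence $\theta_m\le4m^{-\alpha}$, and 3 follows. Next fix $\lambda$ with $4\lambda^\alpha=1/2$. For $m\ge1/\lambda$,
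$$H_m(1)\le2V(1/m)\le\tfrac12V\big(1/(\lambda m)\big)\le\tfrac12\big(S_m/(\lambda m)+H_m(1)\big).$$
This is 4.

Assume 4, say $mH_m(1)\le KS_m$ for all integers $m\ge m_0$. For $p\le1/m_0$, take $m=\lfloor1/p\rfloor$. Then $W_1(p)\ge pS_m/e$ and $V(p)\le(1+2K)pS_m$. For $p>1/m_0$, we have $V(p)-H_{k^*}(p)\ge c_{k^*}^2/m_0$. In both ranges $H_{k^*}/V$ is bounded away from $1$, which gives 2. ∎

## 3 Learning via Spectral Search

We now prove Theorem 1.3(a). Both ratios are scale invariant, so we rescale the link and the labels to have $\mathbb E[\sigma^4]\le1$. Then $V\le1$. Until the last step we assume $|y|\le B$ with $B\ge1$.

Let $g=\mathbb E[y\mid x]$, and let $f=\sigma_w$ attain $\mathcal E^*$. For a unit vector $u$, the quantities $p(u)$, $v$, $V(u)=V(p(u))$, $\xi(u)$ and $F(u)$ refer to the decomposition of $f$ along $u$.

**Parameters.** Let $\delta\in(0,1)$ be an accuracy parameter, and set
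$$\nu=\mu/8,\qquad\kappa=\nu/(2\rho_D),\qquad R=\lceil4/\kappa^2\rceil,\qquad T=\lceil2\log_2(1/\delta)\rceil .$$
Let $J$ be the least integer with $2(1-1/(2R^2))^{\alpha J}\le\kappa^2/17$. We assume $d\ge R+2$.

Split $\mathbb R$ into $\ell^2$ intervals $I_i$ of equal Gaussian mass. The functions $\chi_i=\ell\,\mathbf 1_{I_i}$ are orthonormal. Let $\Pi_u$ average a function over $s=u\cdot x$ within its interval, keeping the component $x^\perp$ orthogonal to $u$ fixed. By Lemmas 2.3 and C.1, we can choose $\ell=(B/(\kappa\delta))^{O(1/\alpha)}$ so that
$$\sqrt{V(1/\ell)}\le\kappa\delta^2/B\qquad\text{and}\qquad\|f-\Pi_uf\|\le\delta^2/B\ \text{ for all }u. \tag{6}$$

**Statistics.** Let $\mathrm{Mat}$ unfold a $j$-tensor on $u^\perp$ into a $(d-1)\times(d-1)^{j-1}$ matrix. Define
$$g_u=\sum_i\mathbb E[y\chi_i(s)]\,\chi_i(s),\qquad A_{ij}=\mathbb E\big[y\chi_i(s)\,\mathrm{Mat}(\mathrm{He}_j(x^\perp))\big],\qquad M(u)=\sum_i\sum_{j=1}^DA_{ij}A_{ij}^\top .$$
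Put $\Delta(u)=\|g-g_u\|^2=\|g\|^2-\|g_u\|^2$. We estimate $M(u)$ by the symmetric part $\widehat M(u)$ of $\sum_{i,j}\widehat A_{ij}(\widehat A'_{ij})^\top$. Here $\widehat A_{ij}$ and $\widehat A'_{ij}$ are empirical means over two independent batches of size $n$.

> **Algorithm 1 (Spectral Search).**
>
> 1. Let $u_0=e_1$ and $\Phi=\{\pm2^{-i}\pi/2:0\le i\le\lceil\log_2(2R\sqrt\ell)\rceil\}$.
> 2. For $r=0,\dots,T$:
>    - Set $U_{r,0}=\{u_r\}$.
>    - For $i=0,\dots,J-1$, draw fresh batches. Let $U_{r,i+1}$ consist of all vectors $u\cos\phi+e\sin\phi$, where $u\in U_{r,i}$, $\phi\in\Phi$, and $e\in u^\perp$ is one of the top $R$ unit eigenvectors of $\widehat M(u)$.
>    - Using fresh samples, estimate $\|g_u\|^2$ within $\delta^2$ for each $u\in U_{r,J}$. Let $u_{r+1}$ have the largest estimate.
> 3. Return $\mathcal U=\bigcup_{r,i}U_{r,i}$.

Call $u$ *good* if $\xi(u)\le\nu\mathcal E^*+6\delta$.

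**Proposition 3.1 (Search).** Algorithm 1 uses $\tilde O(d^{D/2})\,\mathrm{poly}(B/\delta)$ samples and $d^{O(D)}\mathrm{poly}(B/\delta)$ time. With probability at least $0.95$, the list $\mathcal U$ contains a good vector.

The proof has two ingredients. If $u$ is not good, then $M(u)$ is large in the direction $v$. In that case one of its top eigenvectors gives a better direction.

### 3.1 Signal in the Unfolded Tensors

**Lemma 3.2.** Every $u$ satisfies $\operatorname{tr}M(u)\le\Delta(u)\le F(u)+2\delta^2$. If $u$ is not good, then
$$V(u)>\kappa^2(\mathcal E^*+\delta^2)\qquad\text{and}\qquad v^\top M(u)v>\kappa^2(\Delta(u)+\delta^2).$$

*Proof.* The number $\|A_{ij}\|_F^2$ is the squared norm of the projection of $g$ onto the space of functions $\chi_i(s)\langle \mathrm{He}_j(x^\perp),A\rangle$. These spaces are orthogonal to each other and to $g_u$. Bessel's inequality gives the trace bound.

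The projection $\Pi_u$ preserves Hermite degree in $z$, so the second bound in (6) also holds for $f_0$ and $f_{\rm lo}$. Using $\|g\|\le B$ and $\|\Pi_uf_0\|\le\|f_0\|$, we obtain $\Delta\le\|g-\Pi_uf_0\|^2\le F+2\delta^2$.

Suppose $V\le\kappa^2(\mathcal E^*+\delta^2)$. Then
$$\xi=\langle g-f,f_{\rm lo}\rangle+\|f_{\rm lo}\|^2\le\sqrt{\mathcal E^*V}+V\le2\kappa(\mathcal E^*+\delta^2),$$
so $u$ is good.

Suppose instead that $v^\top Mv\le\kappa^2(\Delta+\delta^2)$. Write $\Pi_uf_{\rm lo}=\sum b_{ij}\chi_i(s)\mathrm{he}_j(z)$, where $\sum b_{ij}^2\le V$. We have
$$|\langle g,\chi_i\mathrm{he}_j\rangle|=|v^\top A_{ij}v^{\otimes(j-1)}|\le\|A_{ij}^\top v\|.$$
By Cauchy–Schwarz and Lemma 2.1,
$$\xi\le\sqrt{V\cdot v^\top Mv}+\delta^2\le\kappa\sqrt{FV}+3\delta\le\frac\kappa2(F+V)+3\delta\le\frac\nu2(\mathcal E^*+2\xi)+3\delta .$$
Since $\nu\le1/2$, the vector $u$ is again good. ∎

**Lemma 3.3 (Progress).** Suppose $u$ is not good and $\|\widehat M(u)-M(u)\|\le\kappa^2\delta^2/8$. Then one of the vectors $u'$ generated from $u$ has $p(u')\le(1-1/(2R^2))\,p(u)$.

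*Proof.* Let $Z=\Delta(u)+\delta^2$. By Lemma 3.2 and Weyl's inequality,
$$v^\top\widehat Mv\ge7\kappa^2Z/8,\qquad\lambda_1(\widehat M)\le2Z,\qquad\lambda_{R+1}(\widehat M)\le Z/R+\kappa^2Z/8\le3\kappa^2Z/8 .$$
So the projection of $v$ onto the top $R$ eigenvectors has squared norm at least $\kappa^2/4\ge1/R$. One of them, $e$, therefore has $|e\cdot v|\ge1/R$, that is, $|e\cdot w|\ge\sqrt p/R$.

Write the projection of $w$ onto $\mathrm{span}(u,e)$ as $b(u\cos\phi^*+e\sin\phi^*)$, with $|b|\le1$ and $|\phi^*|\le\pi/2$. Lemma 3.2 and (6) give $p>1/\ell$, so $|\phi^*|\ge1/(R\sqrt\ell)$. Hence some $\phi\in\Phi$ has $\phi/\phi^*\in[1/2,1]$. For $u'=u\cos\phi+e\sin\phi$,
$$p(u)-p(u')=b^2\big(\sin^2\phi^*-\sin^2(\phi^*-\phi)\big)\ge\tfrac12b^2\sin^2\phi^*=\tfrac12(e\cdot w)^2\ge\frac p{2R^2}.\qquad∎$$

**Proof of Proposition 3.1.** In each $U_{r,i}$, mark a vector that minimizes $p$. It is determined before the next batches are drawn.

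Take $n=\tilde O(d^{D/2})\mathrm{poly}(B/\delta)$. By Lemma C.2, Markov's inequality and a union bound, $\|\widehat M-M\|\le\kappa^2\delta^2/8$ holds at all $(T+1)J$ marked vectors with $i<J$, with probability at least $0.98$. By Hoeffding's inequality, $\mathrm{poly}(B/\delta)$ samples make all estimates of $\|g_u\|^2$ accurate with probability at least $0.98$. The list has size at most $(T+1)(J+1)(R|\Phi|)^J$. This is polylogarithmic in $B/\delta$, because $J$ is a constant.

Suppose that both events hold and that no vector of $\mathcal U$ is good. By Lemmas 3.3 and 2.3, the marked vector $u_r'\in U_{r,J}$ satisfies $V(u_r')\le(\kappa^2/17)V(u_r)$.

For every $u$, the function $f_0$ is the closest function of $s$ to $f$. Using also Lemma 3.2, we get
$$V(u)\le\|f-g_u\|^2\le2\mathcal E^*+2\Delta(u),\qquad\Delta(u)\le2\mathcal E^*+2V(u)+2\delta^2 .$$
The selection rule gives $\Delta(u_{r+1})\le\Delta(u_r')+2\delta^2$. Combining these inequalities,
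$$V(u_{r+1})\le6\mathcal E^*+8\delta^2+4V(u'_r)\le6\mathcal E^*+8\delta^2+V(u_r)/2 .$$
Hence $V(u_T)\le12\mathcal E^*+16\delta^2+2^{-T}\le17(\mathcal E^*+\delta^2)$. It follows that $V(u_T')\le\kappa^2(\mathcal E^*+\delta^2)$. By Lemma 3.2 the vector $u_T'$ is good, a contradiction. ∎

### 3.2 Proof of Theorem 1.3(a)

For each $u\in\mathcal U$ and each $t\in\ell^{-1}\mathbb Z\cap[-1,1]$, form the following candidates.

- The improper learner takes $\sigma_{tu}$.
- The proper learner takes $\lceil10/\nu\rceil$ functions $\sigma_{w'}$. Here $w'=tu+\sqrt{1-t^2}\,v'$, and the $v'$ are independent uniform unit vectors in $u^\perp$.

For each candidate $h$, estimate $\|h\|^2-2\mathbb E[yh]=\mathcal E(h)-\|g\|^2$ within $\delta$, and return the minimizer. Since $yh$ has variance at most $B^2$, the median of means does this with $\mathrm{poly}(B/\delta)$ samples, with probability at least $0.99$. It remains to find an accurate candidate.

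Let $u$ be good. Lemmas 2.1 and 2.2(i) give
$$F\le\rho_D\big((1+2\nu)\mathcal E^*+12\delta\big),\qquad P(g)\le\rho_D^{\rm pr}\big((1+2\nu)\mathcal E^*+12\delta\big).$$
If $tt'\ge0$ and $|t-t'|\le1/\ell$, then $|t^k-t'^k|\le1-(1-1/\ell)^k$. Thus $\|\sigma_{tu}-\sigma_{t'u}\|^2\le V(1/\ell)$. By (6), rounding $t$ to the grid changes $\mathcal E(\sigma_{tu})$ and $P_t(g)$ by at most $4\delta^2$. This settles the improper case, because $F=\mathcal E(\sigma_{\sqrt{1-p}\,u})$.

For the proper case, fix $t$ and let $q=\mathbb E_{v'}[\sigma_{w'}]-\sigma_{tu}$. This function is orthogonal to all functions of $s$. With $v''$ an independent copy of $v'$,
$$\|q\|^2=\sum_{j\ge1}W_j(1-t^2)\,\mathbb E[(v'\cdot v'')^j]\le\frac{V(1-t^2)}{d-1}.$$
Since $P_t(g)=\|g-\sigma_{tu}\|^2+V(1-t^2)$,
$$\mathbb E_{v'}[\mathcal E(\sigma_{w'})]=P_t(g)-2\langle g-\sigma_{tu},q\rangle\le\big(1+(d-1)^{-1/2}\big)P_t(g)\le(1+\nu)P_t(g).$$
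By Markov's inequality, each draw has error at most $(1+\nu)^2P_t(g)$ with probability at least $\nu/2$. At the best grid point, some draw therefore succeeds with probability at least $1-e^{-5}$. Finally, $(1+\nu)^2(1+2\nu)\le1+\mu$. Taking $\delta$ to be a small multiple of $\epsilon/\rho_D$ gives both strong ratios. Lemma C.3 removes the bound on the labels for the ordinary guarantee. ∎

**Remark 3.4.** The sample bound counts actual samples. The algorithm can also be run with a CSQ oracle of tolerance $d^{-O(D)}\mathrm{poly}(\epsilon/B)$, by querying each entry of each $A_{ij}$. Truncating the query functions turns it into an SQ algorithm with tolerance of the same form.

## 4 Lower Bounds

Call $G(s,z)\in L^2$ *hidden* if $\mathbb E_z[G(s,z)\mathrm{he}_j(z)]=0$ for all $0\le j\le D$ and almost all $s$.

Fix a law of $(s,z,y)$ that does not depend on $d$. Assume that $(s,z)$ is standard Gaussian, that $y$ is bounded, and that $g=\mathbb E[y\mid s,z]=g_0(s)+G(s,z)$ with $G$ hidden. For a unit vector $v\perp e_1$, let $\mathcal D_v$ generate the label from $s=x_1$ and $z=v\cdot x$. Write $G^v(x)=G(x_1,v\cdot x)$.

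**Lemma 4.1.** Consider either of the following.

(a) A $D$-limited CSQ algorithm.

(b) A $D$-limited SQ algorithm. In this case assume also that $y=\Upsilon(s,K)$, where $K$ takes $N$ values and each $G_i=\Pr[K=i\mid s,z]-\Pr[K=i\mid s]$ is hidden.

Then for some $v$ and some valid oracle for $\mathcal D_v$, with probability $1-o(1)$ the output $h$ satisfies $|\langle G^v,h\rangle|\le o(1)\,\|h-g_0\|$. Consequently $\mathcal E(h)\ge\|G\|^2-o(1)$. If $h$ is proper, then $\mathcal E(h)\ge P(g)-o(1)$, where $P$ is taken along $u=e_1$.

*Proof.* We may take $\tau=d^{-(D+1)/4+\beta}$ with $\beta<1/4$. Random sampling gives a set of $2^{d^{\Omega(1)}}$ unit vectors $v\perp e_1$ with $|v\cdot v'|\le d^{-1/2+\beta/(D+1)}$ for $v\ne v'$. For any hidden $G$, we then have $|\langle G^v,G^{v'}\rangle|\le\gamma\|G\|^2$, where $\gamma=d^{\beta-(D+1)/2}=o(\tau^2)$.

Put $\tau'=\tau/N$, with $N=1$ in case (a). Suppose that $\|q\|\le1$ and that $|\langle q,G^v\rangle|>\tau'$ for $m$ of the vectors. Summing with suitable signs gives
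$$m^2\tau'^2\le\Big\|\sum\pm G^v\Big\|^2\le(m+m^2\gamma)\|G\|^2,$$
so $m=O(\tau^{-2})$.

In case (a), the true answer to a query $q$ is $\langle q,g_0\rangle+\langle q,G^v\rangle$. In case (b), put $q_i(x)=q(x,\Upsilon(x_1,i))$. The true answer is
$$\sum_i\mathbb E\big[q_i\Pr[K=i\mid s]\big]+\sum_i\langle q_i,G_i^v\rangle .$$
In both cases the first term does not depend on $v$. The oracle returns this term whenever it is a valid answer.

Fix the algorithm's coins, and run it on these $v$-independent answers. This determines its queries and its output $h$. Apply the bound on $m$ to every query, and to $(h-g_0)/\|h-g_0\|$. For a $1-o(1)$ fraction of the vectors $v$, all the answers are valid and
$$|\langle G^v,h\rangle|=|\langle G^v,h-g_0\rangle|\le\tau\|h-g_0\|.$$
Averaging over the coins gives a single such $v$.

The first consequence follows from $\mathcal E(h)=\|h-g_0\|^2+\|G\|^2-2\langle G^v,h\rangle\ge\|G\|^2-\tau^2$. The second follows from $\mathcal E(\sigma_w)=P_{w_1}(g)-2\langle G^v,\sigma_w\rangle$. ∎

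We will use bounded functions $\beta_0,\dots,\beta_D$ of $z$ with $\langle\beta_j,\mathrm{he}_k\rangle=\mathbf 1\{j=k\}$ for $j,k\le D$. They exist in the span of the functions $\mathrm{he}_k\mathbf 1_{[-1,1]}$, $k\le D$, because the Gram matrix of these functions is invertible.

**Proof of Theorem 1.3(b).** We first choose a function $g=g_0(s)+G(s,z)$ with $G$ hidden.

- If $C<\rho_D^{\rm pr}$, then $1/C$ is infeasible at some $p$. Lemma 2.2(ii) gives such a $g$ with $P(g)>C\|g-f\|^2$.
- If $C<\rho_D$, then for a suitable $p$ the function $g=g^\circ$ of Lemma 2.1 has $\|G\|^2>C\|g-f\|^2$.

Consider the map
$$G\mapsto G-\sum_{j\le D}\beta_j(z)\,\mathbb E_{z'}[G(s,z')\mathrm{he}_j(z')].$$
It is continuous on $L^2$, fixes hidden functions, and sends bounded functions to bounded hidden functions. So we may take $g_0$ and $G$ bounded while keeping the strict inequality. Let $2\epsilon$ be its slack, and let $B\ge\sup|g|$.

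For CSQ learners, take $y=g$. Then $L=\mathcal E$ and $\mathrm{OPT}\le\|g-f\|^2$, and Lemma 4.1(a) applies. For SQ learners, take $y\in\{\pm B\}$ with conditional mean $g$. The two functions $G_i=\pm G/(2B)$ are hidden, so Lemma 4.1(b) applies. ∎

**Proof of Theorem 1.5.** The ReLU has $b=3/2$ in Theorem 1.4, so $\rho_D\le1+\mu/3$ for some $D=O(\mu^{-2/3})$. Theorem 1.3(a) and Remark 3.4 give the upper bound. For the class with $\|w\|\le1$, run the algorithm on the links $r\sigma$ for $r$ in a $\mathrm{poly}(\epsilon)$-grid of $(0,1]$, and pool the candidates.

For the lower bound, let $q$ be a best $L^1$ approximation of $\sigma$ of degree at most $D$, and let $\gamma=\|\sigma-q\|_{L^1}$. We check that $\gamma=\Omega(1/D)$.

We have $\|q\|_{L^1}\le2\|\sigma\|_{L^1}\le1$, so $\|q\|\le3^D$ by Hölder's inequality and hypercontractivity. Let $\omega^2=10D$. The squared moduli of the Hermite coefficients of $e^{i\omega z}$ form the Poisson law with mean $\omega^2$. This law gives mass at most $e^{-5D}$ to $\{0,\dots,D\}$. Hence $|\mathbb E[q\cos\omega z]|\le e^{-D}$. Two integrations by parts give
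$$\mathbb E[\sigma\cos\omega z]=-\frac{1+o(1)}{\sqrt{2\pi}\,\omega^2}\qquad\text{as }\omega\to\infty.$$
So $\gamma\ge|\mathbb E[(\sigma-q)\cos\omega z]|=\Omega(1/D)$.

By $L^1$–$L^\infty$ duality, some hidden $G(z)$ has $|G|\le1$ and $\langle G,\sigma\rangle=\gamma$. Let $y\in\{0,1\}$ have conditional mean $(1+G)/2$. For unit $w$ and $r\in[0,1]$,
$$L(r\sigma_w)=\tfrac12+\tfrac12r^2-r\big(c_0+\langle G^v,\sigma_w\rangle\big),\qquad c_0=1/\sqrt{2\pi}.$$
By Lemma 4.1(b), the learner's output has $r\langle G^v,\sigma_w\rangle=o(1)$, whereas $\langle G^v,\sigma_v\rangle=\gamma$. Its loss therefore exceeds $\mathrm{OPT}$ by at least $c_0\gamma-o(1)$, both when $r=1$ and when $r$ is free. Since $\mathrm{OPT}\le1$, this rules out error $(1+\mu)\mathrm{OPT}+\mu$ when $D$ is a small multiple of $1/\mu$. ∎

## References

- [BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
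- [Dan15] A. Daniely. A PTAS for agnostically learning halfspaces. COLT 2015.
- [DGKKS20] I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, M. Soltanolkotabi. Approximation schemes for ReLU regression. COLT 2020.
- [DIKR25] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
- [DKKTZ21] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT 2021.
- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DLB25] A. Damian, J. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. 2025.
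- [DNGL23] A. Damian, E. Nichani, R. Ge, J. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS 2023.
- [GV25] A. Guo, A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. arXiv:2411.14349.
- [JKMS25] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
- [PTAS27] A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.
- [SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.
- [Szö09] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. ALT 2009.
- [Tro16] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
- [TV26] S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
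- [WZDD24] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Sample and computationally efficient robust learning of Gaussian single-index models. arXiv:2411.05708.
- [WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.
- [ZWDD25] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. arXiv:2502.08611.

## Appendix

**Organization.** Appendix A examines the energy assumption of [WZDD24]. Appendix B discusses earlier work. Appendix C proves the three lemmas deferred from Section 3.

## A Remarks on the Energy Assumption

**Proposition A.1.** Fix $D\ge k^*$ and $c\in(0,1/\sqrt2]$. Consider links with information exponent $k^*$, $\|\sigma\|=1$, $|c_{k^*}|\ge c$ and energy at most $\Gamma$. The suprema of $\rho_D$ and $\rho_D^{\rm pr}$ over these links are $\Theta(\Gamma/\log\Gamma)$ as $\Gamma\to\infty$.

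*Proof.* By Theorem 1.4 it suffices to treat $\rho_D=\sup_pV/(V-H_D)$. We have $V-H_D\ge\max\{c^2p,W_1\}$, which handles $p>1/2$.

Let $p\le1/2$ and $x=\frac14\ln\Gamma$. The degrees $k$ with $kp>x$ contribute at most $p\Gamma/x$ to $V$. The other degrees satisfy
$$\Pr[\mathrm{Bin}(k,p)\ge1]\le kp\le e^{2x}\Pr[\mathrm{Bin}(k,p)=1].$$
So $V/(V-H_D)\le\sqrt\Gamma+4\Gamma/(c^2\ln\Gamma)$.

For the converse, take $\sigma=(\mathrm{he}_{k^*}+\mathrm{he}_m)/\sqrt2$ with $m=\lfloor\Gamma\rfloor$, and $p=2(\ln m)/m$. Then $V\ge1/4$, while $V-H_D\le k^*p+\Pr[\mathrm{Bin}(m,p)\le D]=O((\log m)/m)$. ∎

Finite energy means $\sigma'\in L^2$. The next result shows that this cannot be relaxed to $\sigma'\in L^q$ with $q<2$, or to Hölder continuity, even for improper SQ learners.

**Theorem A.2.** There is a bounded link with $k^*=1$ that is Hölder continuous of every order below $1$, has $\sigma'\in L^q$ for every $q<2$, and has the following property. For all $C$ and $D$ there is an $\epsilon>0$, independent of $d$, at which no $D$-limited SQ learner has ratio $C$.

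*Proof.* **The link.** Let $\psi(t)=\mathrm{dist}(t,\mathbb Z)$. For $n\ge1$ put
$$\Lambda_n=2^{-n^2},\qquad\lambda_n=2^{-n^3},\qquad I_n=[\Lambda_n,2\Lambda_n],\qquad A_n=\lambda_n\sqrt{n!/\Lambda_n}.$$
Define $b_n(t)=A_n\psi(t/\lambda_n)\mathbf 1_{I_n}(t)$ and $\sigma=\sum_nb_n$. The $b_n$ are continuous and have disjoint supports in $[0,1]$.

The Hölder seminorm of $b_n$ of order $\eta<1$ is at most $A_n\lambda_n^{-\eta}$. Also $\int|b_n'|^q=(n!)^{q/2}\Lambda_n^{1-q/2}$. Both sequences are summable for $q<2$. Since $\sigma\ge0$ is supported in $[0,1]$, we have $c_1>0$.

**A hidden phase.** Fix an integer $N\ge800C$. Let $\chi_i(z)$, for $0\le i<N$, indicate that the fractional part of $z/\omega$ lies in $[i/N,(i+1)/N)$. By the Riemann–Lebesgue lemma for periodic functions, $e_{ij}=\langle\chi_i-1/N,\mathrm{he}_j\rangle$ tends to $0$ as $\omega\to0$. Define
$$\Pr[K=i\mid s,z]=\frac1N+\Big(1-\frac1N\Big)\Big(\chi_i(z)-\frac1N-\sum_{j\le D}e_{ij}\beta_j(z)\Big).$$
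These numbers sum to $1$, and the second term is hidden. In particular, $K$ is uniform and independent of $s$. Fix $\omega$ so small that $|\sum_je_{ij}\beta_j|\le N^{-2}$ for all $i$. Then $\Pr[K=i\mid s,z]\ge(1-1/N)\chi_i(z)$.

**The labels.** For large $n$, put $\sqrt p=\lambda_n/\omega$, $t_0=\sqrt{1-p}\,s$ and $t=t_0+\sqrt p\,z$. Set
$$y=\sum_{m<n}b_m(t_0)+A_n\mathbf 1_{I_n}(t_0)\,\psi(t_0/\lambda_n+K/N).$$
Let $Q_n=A_n^2\Lambda_n=n!\,\lambda_n^2$. The density of $t_0$ is at most $1$. We pass from $\sigma(t)$ to $y$ in four steps, and bound the squared $L^2$ cost of each.

- Dropping the terms with $m>n$ costs at most $\sum_{m>n}Q_m=o(Q_n)$.
- Replacing $t$ by $t_0$ in the terms with $m<n$ costs at most $p\sum_{m<n}\int(b_m')^2=p\sum_{m<n}m!=o(Q_n)$.
- Replacing $\mathbf 1_{I_n}(t)$ by $\mathbf 1_{I_n}(t_0)$ costs at most $2A_n^2\sqrt p=o(Q_n)$.
- Replacing $t/\lambda_n=t_0/\lambda_n+z/\omega$ by $t_0/\lambda_n+K/N$ costs at most $Q_n(N^{-2}+1/(4N))$.

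We can therefore fix $n$ so that $\mathrm{OPT}\le Q_n/N\le Q_n/(800C)$.

The variance of $\psi$ over one period is $1/48$, and $\Pr[t_0\in I_n]\ge\Lambda_n/4$. Hence
$$\mathbb E[\mathrm{Var}(y\mid s)]\ge(Q_n/4)(48^{-1/2}-1/N)^2\ge Q_n/400 .$$
By Lemma 4.1(b), as $d\to\infty$,
$$L(h)\ge\|G\|^2+\mathbb E[\mathrm{Var}(y\mid x)]-o(1)=\mathbb E[\mathrm{Var}(y\mid s)]-o(1).$$
Taking $\epsilon=Q_n/1000$ completes the proof. ∎

## B Comparison with Prior Work

**Constant factors.** For the links of [WZDD24], Theorem 1.3 replaces the ratio $O(\Gamma)$ by the optimal correlational constant of each link. For odd $k^*\ge3$ it also lowers the exponent of $d$ from $\lceil k^*/2\rceil$ to $k^*/2$.

The works [GV25, ZWDD25, WZDD25] obtain universal constant factors for biased ReLUs and for monotone links. Our ratios depend on the link, so they do not imply those results. The square of the error alignment function of [ZWDD25] is our $W_1$. Their comparison of it with the Hermite tail is a precursor of the quantity $\theta_1$.

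**Approximation schemes and properness.** Improper schemes are known for halfspaces [Dan15] and ReLUs [DGKKS20]. Proper schemes are known for homogeneous halfspaces [DKKTZ21] and biased ReLUs [PTAS27]. For halfspaces with Boolean labels, [TV26] gives a proper learner that matches the best known improper running time. Theorem 1.5 shows that no SQ algorithm achieves such a match for the ReLU.

The lower bound in Theorem 1.5 follows the duality method of [DKPZ21], which also contains the estimate $\gamma=\Omega(1/D)$. The separation comes from the improper upper bound, which falls below it.

**Techniques.** For $D=1$, our $M(u)$ is the band matrix of [WZDD25], who also guess the signs of its eigenvectors. Using a trace bound to isolate a few directions appears in [DKKTZ21].

Higher conditional moments are used in [DIKR25]. That work gives improper learners of complexity $d^{O(D)}2^{\mathrm{poly}(1/\epsilon)}$ under a distinguishing-moment condition, together with SQ lower bounds relative to a known subspace. Lemma 4.1 is an elementary case of such a bound, proved by the counting argument of [Szö09] on the hidden-direction families of [DKS17].

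Unbalanced unfolding at sample size $d^{D/2}$ appears, without adversarial noise, in [DLB25, JKMS25]. Theorem A.2 builds on the known hardness of periodic links [SZB21].

## C Omitted Proofs

We keep the normalization $\mathbb E[\sigma^4]\le1$ and the notation of Section 3.

**Lemma C.1 (Binning).** For $\ell\ge4$ and every $u$, we have $\|f-\Pi_uf\|\le\sqrt{V(1/\ell)}+O(\ell^{-1/4})$.

*Proof.* The $\ell$ leftmost and $\ell$ rightmost intervals have total mass $2/\ell$. On their union, the norm of $f-\Pi_uf$ is at most that of $f$. By Cauchy–Schwarz this is at most $(2/\ell)^{1/4}$.

On every other interval, the Gaussian density is at least $1/(2\ell)$ and $|s|\le\sqrt{2\ln\ell}$. So the interval has length at most $2/\ell$, and the density varies over it by a bounded factor. Its Poincaré constant is therefore $O(\ell^{-2})$.

Let $r=1-1/\ell$ and $\tilde f=\sigma_{rw}$. Then
$$\|f-\tilde f\|^2=\sum_kc_k^2(1-r^k)^2\le V(1/\ell),\qquad\mathbb E\|\nabla\tilde f\|^2=\sum_kkc_k^2r^{2k}\le\ell .$$
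On the inner intervals, $\tilde f-\Pi_u\tilde f$ thus has norm $O(\ell^{-1/2})$. Since $I-\Pi_u$ is a contraction, the claim follows. ∎

For the next lemma we use [Tro16, Theorem I]. Let $S=\sum_iS_i$ be a sum of independent centered $d_1\times d_2$ random matrices, and let $c=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
$$\mathbb E\|S\|\le\sqrt{c\,\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}}+c\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

**Lemma C.2 (Concentration).** For fixed $u$ and $n\ge d^{D/2}$,
$$\mathbb E\|\widehat M(u)-M(u)\|\le B^2\ell^4(\log n)^{O(D)}\sqrt{d^{D/2}/n}.$$

*Proof.* Fix $i$ and $j$. Put $A=A_{ij}$, $b=B\ell$, $X=\mathrm{Mat}(\mathrm{He}_j(x^\perp))$ and $Z=y\chi_i(s)X$. Note that $|y\chi_i|\le b$ and $\|A\|\le b$.

Let $G$ be a fixed matrix with $q\le d^D$ columns and $\|G\|\le1$. For unit vectors $a,a'$ we have $\mathbb E[(a^\top XGa')^2]\le1$. Summing over an orthonormal basis on either side gives
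$$\|\mathbb E[ZGG^\top Z^\top]\|\le b^2q,\qquad\|\mathbb E[G^\top Z^\top ZG]\|\le b^2d .$$
By hypercontractivity applied to each entry, $\|XG\|_F^2$ has $L^r$ norm at most $(2r)^jdq$. Taking $r=\ln n$ shows that its maximum over $n$ samples has mean at most $e(2\ln n)^jdq$. Tropp's inequality now gives, with $\Lambda=(\log n)^{O(D)}$,
$$\mathbb E\|(\widehat A-A)G\|\le\Lambda b\Big(\sqrt{(d+q)/n}+\sqrt{dq}/n\Big). \tag{7}$$

Taking $G=I$ in (7) yields $\mathbb E\|\widehat A'\|=O\big(\Lambda b(1+\sqrt{d^{j-1}/n})\big)$. Next write
$$\widehat A\widehat A'^\top-AA^\top=(\widehat A-A)\widehat A'^\top+A(\widehat A'-A)^\top .$$
Apply (7) with $q=d-1$ to each term, conditioning on $\widehat A'$ in the first. The expected norm is
$$O\big(\Lambda^2b^2(\sqrt{d/n}+d^{j/2}/n)\big)=O\big(\Lambda^2b^2\sqrt{d^{D/2}/n}\big).$$
Sum over the $\ell^2D$ pairs $(i,j)$. ∎

The last lemma shows that clipping the labels, as in [WZDD24], preserves the exact ratio.

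**Lemma C.3 (Clipping).** Let $C\ge1+\mu$ and $\eta=\mu/3$. Let $\bar L$ be the loss for the labels $\bar y$ obtained by clipping $y$ to $[-B,B]$. Suppose that $\mathbb E[h^4]\le1$ and $\bar L(h)\le C\min_w\bar L(\sigma_w)+\epsilon/2$. Then
$$L(h)\le C\cdot\mathrm{OPT}+\epsilon/2+(C+1)\eta^{-3}B^{-2}.$$

*Proof.* Let $r=y-\bar y$ and $Q=\mathbb E[r^2+2B|r|]$. Since $r\bar y=B|r|$, every $h'$ satisfies $L(h')=\bar L(h')+Q-2\mathbb E[rh']$. Pointwise,
$$2|rh'|\le2\eta B|r|+\eta r^2+\eta^{-1}h'^2\,\mathbf 1\{|h'|>\eta B\}.$$
If $\mathbb E[h'^4]\le1$, it follows that $|L(h')-\bar L(h')-Q|\le\eta Q+\eta^{-3}B^{-2}$. Apply this to $h$ and to the SIM that attains $\mathrm{OPT}$. The resulting coefficient of $Q$ is $1+\eta-C(1-\eta)$, which is at most $0$. ∎

By Jensen's inequality, every candidate in Section 3.2 has fourth moment at most $1$. So $B=O(\epsilon^{-1/2})$ suffices in Theorem 1.3(a).
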